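\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\IKS}{I_{KS}}

\begin{document}

\title{Feedback lowers the amortized cost of simulating projective qubit measurements
below the Kochen-Specker rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Kochen-Specker hidden variable model gives an exact classical simulation of qubit
transmission followed by a projective measurement. It costs about $1.28$ bits per qubit when
many qubits are simulated in parallel with shared randomness. We show that the cost drops if
the receiver may speak first, even when his bits are counted. For independent, uniformly
distributed states and measurements, an explicit two-message protocol uses less than $1.253$
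bits per qubit on average, whereas every protocol, with any number of rounds, needs more than
$1.103$ bits. In the same setting we determine the value of weak feedback up to a constant
factor: a small backward rate $r$ saves $\Theta(r\log^2(1/r))$ forward bits per qubit. The
saving per bit of feedback therefore diverges as $r\to0$, and a saving of this order can be
obtained on every input.
\end{abstract}
\maketitle

\textit{Introduction.}---
The number of classical bits needed to imitate a quantum channel limits the advantage that the
channel can offer in a distributed task~\cite{buhrman}. The basic case is one qubit followed by
a projective measurement. Cerf, Gisin and Massar simulated it with $2.19$ bits on
average~\cite{cerf}. Toner and Bacon used $2$ bits, which can be compressed to $1.85$ bits when
many simulations run in parallel~\cite{toner}; see Refs.~\cite{renner,schlosser} for later
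single-shot results. Montina~\cite{montina} observed that a $\psi$-epistemic model can be
compressed to the mutual information between the quantum state and the ontic state. From the
Kochen-Specker model~\cite{ks} he obtained the amortized cost
\begin{equation}
\IKS=\ln4-\tfrac12\ \text{nats}\simeq1.2786\ \text{bits}.
\end{equation}
As far as we know, no exact simulation with a lower cost has been found since, with one-way or
with two-way communication. The optimality of $\IKS$ among one-way protocols was left open in
Ref.~\cite{mpw}, and a numerical lower bound of $1.238$ bits for such protocols was given in
Ref.~\cite{hansen}.

In a distributed task, however, a classical competitor of the quantum channel can often send
bits in both directions. Two-way simulations were introduced in Ref.~\cite{massar}. They have
finite expected cost in every dimension, but this is now known to be possible one-way as
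well~\cite{castellano}. Lower bounds on amortized two-way costs were studied in
Refs.~\cite{roland,chen}. For the magic square correlation, which is solved in
Ref.~\cite{chen}, interaction turns out to be useless. On the other hand, interaction does lower
the rate needed for computing some classical functions~\cite{ma}. Does it help for a qubit,
although the simulated process is itself one-way?

We show that it does. Averaging over uniformly distributed states, as in Ref.~\cite{montina},
we give an exact protocol in which the receiver sends $0.319$ bits per qubit and the sender
replies with $14/15$ of a bit. We also prove that no number of rounds brings the total down to
$1.103$ bits for uniformly random inputs. We then ask how much forward communication a small
backward rate $r$ can replace. Time sharing gives one bit for one bit. The true saving is of
order $r\log^2(1/r)$. It is attained with two messages, and arbitrary interaction cannot improve
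its order. The limit $r\to0$ of this converse shows that no one-way protocol goes below $\IKS$,
so the gains are really due to feedback.

We first recall the Kochen-Specker model, define protocols with feedback and state the two
theorems. Next we relate communication to relative entropy. The rest of the paper contains a
protocol and a lower bound for the total cost, followed by a protocol and a matching lower
bound for weak feedback.

\textit{The Kochen-Specker model.}---
A pure state and a projective measurement are described by unit vectors $v$ and $b$ in three
dimensions. The outcome $s=\pm1$ has mean $v\cdot b$. Integrals over the sphere are taken with
respect to the uniform \emph{probability} measure, and so are densities, the scalar product
$\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ of functions on the sphere. We write
$z_+=\max(z,0)$ and $D(p)=\int p\ln p$. Information is measured in nats unless bits are named,
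so a transmitted bit counts as $\ln2$.

In the model of Ref.~\cite{ks}, the ontic state is a unit vector $x$ with density $4t_+$, where
$t=v\cdot x$. The outcome is $\sgn(x\cdot b)$. We have
\begin{equation}\label{ks}
\int dx\,4t_+\sgn(x\cdot b)=v\cdot b,\qquad \int dx\,4t_+\ln(4t)=\IKS .
\end{equation}
The model can also be run backward, as in the simulations of the singlet in
Ref.~\cite{gisin}. The receiver draws $x$ with density $2|x\cdot b|$, the sender returns
$\sgn(x\cdot v)$, and the receiver multiplies this sign by $\sgn(x\cdot b)$. After compression,
this takes $\IKS-\ln2$ backward and $\ln2$ forward. The total is again $\IKS$.

\textit{Classical simulation with feedback.}---
Alice is given $v_1,\dots,v_N$ and Bob is given $b_1,\dots,b_N$. They have private randomness
and a shared random variable $\chi$, all independent of the inputs. They exchange bits. The
variable $\chi$ and the previous bits determine who speaks next and when the exchange ends,
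which happens with probability one. Bob then outputs $s_1,\dots,s_N$. All maps are measurable.
The protocol is \emph{exact} if, for every input, the outputs are independent and $s_i$ has
mean $v_i\cdot b_i$.

The \emph{forward rate} $R$ and the \emph{backward rate} $r$ are the expected amounts of
communication sent by Alice and by Bob, divided by $N$, when the $2N$ vectors are independent
and uniform. Let ${\cal C}(r)$ be the least $R$ such that, for every $\epsilon>0$, some exact
protocol, with some $N$, has rates at most $R+\epsilon$ and $r+\epsilon$. The minimal total
cost is
\begin{equation}
{\cal C}_{tot}=\inf_{r\ge0}\,[{\cal C}(r)+r].
\end{equation}
The bound of Ref.~\cite{montina} reads ${\cal C}(0)\le\IKS$.

\medskip
\noindent\textbf{Theorem 1.} {\it The total cost satisfies
\begin{equation}
1.103\ \text{bits}<{\cal C}_{tot}<1.253\ \text{bits}.
\end{equation}
The upper bound is achieved with two messages. It holds for every fixed choice of the
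measurements, on average over the states.}

\medskip
\noindent\textbf{Theorem 2.} {\it There are constants $c_1,c_2,r_0>0$ such that, for
$0<r\le r_0$,
\begin{equation}\label{thm2}
c_1\,r\ln^2\frac1r\ \le\ \IKS-{\cal C}(r)\ \le\ c_2\,r\ln^2\frac1r .
\end{equation}
The first inequality is achieved by two-message protocols whose expected message lengths obey
the stated rates for every input, without averaging.}

\medskip
Since ${\cal C}(r)$ is nonincreasing, Eq.~(\ref{thm2}) gives ${\cal C}(0)=\IKS$. Theorem 2
also shows that the total expected cost is strictly below $\IKS$ when it is maximized over the
inputs instead of being averaged.

\textit{Communication cost and relative entropy.}---
Our protocols use the following sampling theorem, proved for discrete variables in
Ref.~\cite{harsha} and for general ones in Ref.~\cite{li} (see the proof of Theorem 1 there).
Suppose that both parties know a distribution $Q$ and that one of them knows a distribution $P$
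with relative entropy $d=D(P\|Q)<\infty$. With shared randomness, one prefix-free message of
expected length at most $d+O(\ln(d+2))$ lets them agree on a sample whose law is exactly $P$.
We apply this to products of $N$ distributions. The logarithmic term is negligible as
$N\to\infty$, and by concavity it remains so after averaging. Hence it is enough to describe a
protocol for one qubit and to charge each message its mean relative entropy with respect to a
reference distribution. The reference may depend on the earlier message.

For the lower bounds we use the standard product structure of transcripts, as in
Refs.~\cite{braverman,chen}. Take an exact protocol with finite rates $R$ and $r$. Given
$\chi$, the probability of a partial transcript is a function of Alice's input times a function
of Bob's input. The same is true of the full transcript together with Bob's output. Choose an
index $i$ uniformly at random. Let $p_j$ and $q_j$ be the conditional densities of $v_i$ and
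$b_i$ given $i$, $\chi$ and the first $j$ bits. They are defined pointwise by integrating the
two factors over the other inputs and normalizing. Let $p$ and $q$ be their final values. Let
$S(b)\in[-1,1]$ be the conditional mean of $s_i$ given $i$, $\chi$, the full transcript and
$b_i=b$. The symbol $\E$ denotes the average over $i$, $\chi$ and the transcript.

Bob can multiply each $b_i$ and the corresponding output by a private random sign. This changes
neither exactness nor the rates, so we assume that $q$ is even and $S$ is odd. We need four
facts.

(a) For almost all $v$ and $b$, we have $\E[p(v)q(b)]=1$ and $\E[p(v)q(b)S(b)]=v\cdot b$.
This is Bayes' rule together with exactness.

(b) With probability one, $p(v)p(-v)=0$ for almost every $v$ such that $q(v)>0$. Indeed, the
outcome $\mp1$ never occurs when $v_i=\pm v$ and $b_i=v$. Thus
$\E[p(\pm v)q(v)(1\mp S(v))]=0$ for every $v$, and $1-S(v)$ and $1+S(v)$ cannot both vanish.

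(c) We have $p_0=q_0=1$. A bit sent by Alice leaves $q_j$ unchanged and preserves $p_j$ in
conditional expectation. A bit sent by Bob does the reverse.

(d) We have $\E D(p)\le R$ and $\E D(q)\le r$. To see this, consider the relative entropy of the
conditional law of $(v_1,\dots,v_N)$ with respect to the uniform law. Bob's bits do not change
it. A bit of Alice raises it on average by the conditional mutual information between that bit
and her input, which is at most $\ln2$. Its final mean is therefore at most $NR$, by Fatou's
lemma if the length is unbounded. It is also at least the sum of the relative entropies of the
$N$ marginals. The argument for Bob is the same.

\textit{A protocol with $1.25$ bits.}---
In the backward Kochen-Specker protocol, $b$ is seldom near the equator orthogonal to $x$. Bob
can exclude a narrow band around that equator at a cost nearly quadratic in its width. Alice's
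vector falls in the band with a probability linear in the width, and then she need not send a
sign. The difficulty is to keep the statistics exact. We do so by passing to a random plane.

Fix an odd integer $m\ge3$ and let $\delta=\pi/(2m)$. Define the continuous odd function $T$ by
$T(\alpha)=\sin\alpha$ for $|\alpha|\le\delta$ and $T(\alpha+2\delta)=-T(\alpha)$. Put
\begin{equation}
F(\alpha)=\sin\alpha-T(\alpha),\qquad
\xi(\theta)=\tfrac12\left[\sgn\sin(\theta-\delta)+\sgn\sin(\theta+\delta)\right].
\end{equation}
As $m$ is odd, $F(\alpha+\pi)=-F(\alpha)$ and $F(\pi-\alpha)=F(\alpha)$. The function $F$
vanishes on $[-\delta,\delta]$, and it is nonnegative on $[0,\pi]$ because $|T|\le\sin\delta$.
On $[0,\pi]$ the graph of $T$ consists of $m$ alternating arches of area $2-2\cos\delta$. Hence
\begin{equation}\label{Fprop}
\int_0^{2\pi}|F|\,d\alpha=4\cos\delta,\qquad
F(\alpha-\delta)+F(\alpha+\delta)=2\cos\delta\sin\alpha .
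\end{equation}

For a unit vector $y$, let $b_\parallel$ and $v_\parallel$ be the projections of $b$ and $v$ on
the plane orthogonal to $y$. Let $\alpha$ and $\theta$ be their polar angles in an agreed frame
of that plane. The protocol has three steps.
\begin{enumerate}
\item Bob draws $y$ with density $(4/\pi)|b_\parallel|$ and then $\phi\in[0,2\pi)$ with law
$|F(\alpha-\phi)|\,d\phi/(4\cos\delta)$. He communicates $(y,\phi)$, with the uniform law as
reference.
\item Alice communicates a sign $a$ of mean $\xi(\theta-\phi)$, with a fair coin as reference.
\item Bob outputs $s=a\,\sgn F(\alpha-\phi)$.
\end{enumerate}
By Eq.~(\ref{Fprop}), the mean of $s$ given $y$ is
\begin{equation}
\frac1{4\cos\delta}\int_0^{2\pi}F(\alpha-\phi)\,\xi(\theta-\phi)\,d\phi
=\frac14\int_0^{2\pi}\sin(\alpha-\phi)\sgn\sin(\theta-\phi)\,d\phi=\cos(\alpha-\theta).
\end{equation}
Now $|b_\parallel|\cos(\alpha-\theta)=b\cdot v_\parallel/|v_\parallel|$. By symmetry,
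$\int dy\,v_\parallel/|v_\parallel|=v\int dy\,|v_\parallel|=(\pi/4)v$. Thus $s$ has mean
$v\cdot b$, and the protocol is exact.

Alice's message costs nothing when $\xi=0$ and one bit when $\xi=\pm1$. For uniform $v$, the
angle $\theta-\phi$ is uniform, and $\xi=0$ with probability $1/m$. The forward rate is
therefore $1-1/m$ bits.

Bob's cost does not depend on $b$. The vector $y$ costs
$\frac2\pi\int_0^\pi\sin^2\vartheta\,\ln(\frac4\pi\sin\vartheta)\,d\vartheta
=\ln\frac2\pi+\frac12$. The angle $\phi$ costs
$\ln\frac{\pi}{2\cos\delta}+U/\cos\delta$, where $U=\frac12\int_0^\pi F\ln F\,d\alpha$.
For odd $j$ and $|\alpha-2j\delta|\le\delta$ we have
$F(\alpha)=2\cos(j\delta)\sin(\alpha-j\delta)$. The reflection $\alpha\to\pi-\alpha$ exchanges
the intervals with even and odd $j$, so
\begin{equation}
U=\sum_{j=1,3,\dots,m-2}2\cos(j\delta)\int_{(j-1)\delta}^{(j+1)\delta}
\sin\vartheta\,\big[\ln\sin\vartheta+\ln(2\cos j\delta)\big]\,d\vartheta .
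\end{equation}
The primitive of $\sin\vartheta\ln\sin\vartheta$ that vanishes at zero is
$\Phi(\vartheta)=\cos\vartheta\,(1-\ln\sin\vartheta)+\ln\tan(\vartheta/2)+\ln2-1$.
We sum the first term by parts and substitute $j=m-2n$ in the second. This gives
\begin{align}
U&=4\sin\delta\sum_{n=1}^{(m-1)/2}\sin(2n\delta)
\big[\Phi(2n\delta)+\cos(2n\delta)\ln(2\sin2n\delta)\big]\nonumber\\
&=(3\ln2-1)\cos\delta-4\Sigma_m\sin\delta,\qquad
\Sigma_m\equiv\sum_{n=1}^{(m-1)/2}\sin(2n\delta)\ln\cot(n\delta),
\end{align}
where we used $\sum_n\sin(2n\delta)=\sum_n\sin(4n\delta)=\frac12\cot\delta$. The backward rate
is
\begin{equation}
r_m=3\ln2-\tfrac12-\ln\cos\delta-4\Sigma_m\tan\delta .
\end{equation}
For $m=15$ we have $\delta=6^\circ$. The terms of $\Sigma_{15}$ are, to five decimals,
$0.46838$, $0.62985$, $0.66077$, $0.60133$, $0.47571$, $0.30382$ and $0.10434$. Thus
$\Sigma_{15}\simeq3.2442$ and $r_{15}\simeq0.2210$ nats $\simeq0.3189$ bits. Adding $14/15$ of a
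bit gives a total of about $1.2522$ bits. This proves the upper bound in Theorem 1.

\textit{Lower bound on the total cost.}---
Fix $i$, $\chi$ and a transcript. Let $x$ be the direction of $\int dv\,p(v)v$, chosen
arbitrarily if this vector is zero. Let $t$ be the function $v\mapsto v\cdot x$, and put
$\mu=\frac12(\langle p,t\rangle+\langle q,|t|\rangle)$. Since $\langle p,t\rangle\ge0$,
\begin{equation}
\int dv\,db\,p(v)q(b)S(b)\,v\cdot b=\langle p,t\rangle\langle qS,t\rangle\le\mu^2 .
\end{equation}
Fact (a) then gives $\E\mu^2\ge\int dv\,db\,(v\cdot b)^2=1/3$.

For $\lambda\ge0$, let $Z=\int e^{\lambda|t|}$ and $Z_0=\int_{q=0}e^{\lambda|t|}$. The set
$\{q>0\}$ is symmetric, and by (b) at most one point of almost every antipodal pair in it has
$p>0$. Hence $\int_{p>0}e^{\lambda t}\le\frac12(Z-Z_0)+Z_0$. The Gibbs variational inequality
gives
\begin{equation}
D(p)\ge\lambda\langle p,t\rangle-\ln\frac{Z+Z_0}{2},\qquad
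D(q)\ge\lambda\langle q,|t|\rangle-\ln(Z-Z_0).
\end{equation}
The sum is at least $\ln2+2\lambda\mu-2\ln Z$. Moreover,
$Z=(e^\lambda-1)/\lambda\le e^{\lambda/2+\lambda^2/24}$. Choosing
$\lambda=12(\mu-\frac12)_+$, we get $D(p)+D(q)\ge\ln2+12(\mu-\frac12)_+^2$. The right-hand side
is a convex nondecreasing function of $\mu^2$. By (d) and Jensen's inequality,
\begin{equation}
R+r\ge\ln2+12\Big(\frac1{\sqrt3}-\frac12\Big)^2=\ln2+7-4\sqrt3\simeq1.1036\ \text{bits}.
\end{equation}
This completes the proof of Theorem 1.

\textit{A protocol with weak feedback.}---
We now let Bob send a faint hint about $b$, carried by a spherical harmonic of high degree
$\ell$. Alice tilts the Kochen-Specker distribution according to the hint. By itself, the tilt
would make the correlation stronger than the quantum one. She removes the excess by a correction
that makes $x$ less informative about $v$. The gain turns out to grow as $\ln\ell$.

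Let $P_n$ be the Legendre polynomials. We use the Funk-Hecke formula
\begin{equation}
\int dx\,f(v\cdot x)P_n(x\cdot b)=P_n(v\cdot b)\,\frac12\int_{-1}^1f(t)P_n(t)\,dt
\end{equation}
and the classical moments $M_n(z)=\int_0^1t^zP_n(t)\,dt$, which satisfy
\begin{equation}\label{mellin}
M_0(z)=\frac1{z+1},\qquad M_1(z)=\frac1{z+2},\qquad M_{n+2}(z)=\frac{z-n}{z+n+3}\,M_n(z).
\end{equation}
For an even $\ell\ge4$, put $Y=\sqrt{2\ell+1}\,P_\ell$ and $\kappa=2M_\ell(1)$. In the
expansion $c\,[1-P_\ell(c)]=\sum_na_nP_n(c)$, the nonzero coefficients are $a_1=1$,
$a_{\ell-1}=-\ell/(2\ell+1)$ and $a_{\ell+1}=-(\ell+1)/(2\ell+1)$. Define the even polynomial
$H$ by
\begin{equation}
2tH(t)=\sum_na_nP_n(t)/M_n(0).
\end{equation}
Write $t=v\cdot x$ and $c=v\cdot b$. The odd part of $4t_+$ is $2t$, so the Funk-Hecke formula
gives
\begin{equation}\label{two}
\int dx\,4t_+H(t)\sgn(x\cdot b)=c\,[1-P_\ell(c)],\qquad
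\int dx\,4t_+P_\ell(x\cdot b)\sgn(x\cdot b)=\kappa c .
\end{equation}
Setting $b=v$ shows that $\int dx\,4t_+H(t)=0$.

Equation~(\ref{mellin}) gives $|M_\ell(1)|\ge\ell^{-3}$, and $|M_n(0)|\ge n^{-2}$ for odd
$n\ge3$. Together with $|P_n|\le1$ and $|P_n'|\le n(n+1)/2$, this shows that $|Y|$,
$|Y/\kappa|$ and $|H|$ are at most $\ell^4$ on $[-1,1]$. Let $h_\ell=\sum_{j=1}^\ell1/j$. For
odd $n$, logarithmic differentiation of Eq.~(\ref{mellin}) gives
$M_n'(0)/M_n(0)=1/n-h_{n+1}$. Treating $M_\ell$ in the same way, we find
\begin{align}
J&\equiv\int_0^12tH(t)\ln t\,dt=h_\ell-\frac12-\frac1{(\ell-1)(\ell+2)},\\
\tilde J&\equiv\frac12-\frac{M_\ell'(1)}{M_\ell(1)}=h_\ell-\frac12-\frac3{(\ell-1)(\ell+2)}.
\end{align}
In particular, $0\le\tilde J\le J$ and $\ln\ell\le J\le1+\ln\ell$.

Given a small $r$, let $\epsilon=\sqrt r$. Let $\ell$ be the largest even integer not exceeding
$\epsilon^{-1/5}$, and let $\eta=\epsilon J/32$. For a unit vector $y$, define
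\begin{equation}
A=\eta\,Y(x\cdot y)/\kappa,\qquad B=\eta\,Y(v\cdot y)+\epsilon\eta\,H(t).
\end{equation}
If $r$ is small enough, then $\ell\ge4$, $\epsilon\ell^4\le1$ and $|A|,|B|\le1/4$. The protocol
is the following.
\begin{enumerate}
\item Bob communicates $y$ with density $1+\epsilon Y(y\cdot b)$, with the uniform law as
reference.
\item Alice communicates $x$ with density $\rho=4t_+(1+A-B)$, with the density $1+A$ as
reference.
\item Bob outputs $\sgn(x\cdot b)$.
\end{enumerate}
The density $\rho$ is normalized, since
$\int dx\,4t_+A=\eta Y(v\cdot y)=\int dx\,4t_+B$.

Fix any input $(v,b)$. For each unit vector $z$, the mean of $Y(z\cdot y)$ over Bob's message
is $\epsilon P_\ell(z\cdot b)$. The density of $x$, averaged over $y$, is therefore
\begin{equation}\label{avg}
4t_+\Big\{1+\epsilon\eta\big[P_\ell(x\cdot b)/\kappa-P_\ell(c)-H(t)\big]\Big\}.
\end{equation}
By Eqs.~(\ref{ks}) and (\ref{two}), the three corrections to the mean outcome cancel. The
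protocol is exact.

Bob's cost is at most $\int dy\,(1+\epsilon Y)\,\epsilon Y=\epsilon^2=r$. Alice's cost is the
mean over $y$ of
\begin{equation}
\int dx\,\rho\ln(4t)+\int dx\,\rho\ln\Big(1-\frac{B}{1+A}\Big).
\end{equation}
By Eq.~(\ref{avg}) and $\int dx\,4t_+\ln t=-\frac12$, the first term has mean
$\IKS+\epsilon\eta[(1-\tilde J)P_\ell(c)-J]$. Since $\ln(1-z)\le-z$, the second term is at most
$\int dx\,4t_+(-B+\frac43B^2)$. The density of $y$ is at most $2$ and $\epsilon|H|\le1$, so the
mean of $B^2$ over $y$ is at most $6\eta^2$. The second term thus has mean at most
$-\epsilon\eta P_\ell(c)+8\eta^2$. Altogether, Alice's cost is at most
\begin{equation}
\IKS-\epsilon\eta\,[J+\tilde JP_\ell(c)]+8\eta^2 .
\end{equation}

Finally, $P_\ell(c)\ge-1/2$. Indeed, there are three unit vectors whose pairwise scalar products
all equal $|c|$. As $P_\ell$ is an even positive definite kernel, $3+6P_\ell(c)\ge0$. Alice's
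cost is therefore at most
\begin{equation}
\IKS-\tfrac12\epsilon\eta J+8\eta^2=\IKS-rJ^2/128
\end{equation}
for every input. Since $J\ge\ln\ell$ and $\ell\sim r^{-1/10}$, this proves the first inequality
of Theorem 2.

\textit{Lower bound for weak feedback.}---
The converse has two ingredients. Lemma 1 implies that a cheap protocol must leave a density $p$
close to a Kochen-Specker density. Lemma 2 says that the bounded part of $p$ is then almost
uncorrelated with $q$, whatever the number of rounds. Lemma 1 is a quantitative dual bound in
the sense of Montina and Wolf~\cite{mw}, who tested one-way protocols against a linear kernel.
We choose the kernel so that its Gibbs weight has the square-root form found in Ref.~\cite{mpw}
for noisy planar states.

For $0<\tau\le1/2$, let $\gamma=(1+\tau^2)^{-1/2}$ and
\begin{equation}
k(c)=\frac{d}{dc}\,[c\artanh(\gamma c)]=\sum_{n\ge0}\frac{2n+2}{2n+1}(\gamma c)^{2n+1},
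\qquad (Kf)(v)=\int db\,k(v\cdot b)f(b).
\end{equation}
The function $k$ is odd, and $k(c)-c$ is increasing because $2\gamma>1$. Given an axis $x$, let
$t$ again be the function $v\mapsto v\cdot x$. Then $K\sgn t=G(t)$ for an odd function $G$.
Rotating $x$ toward $v$ changes the integral only along the equator of $x$, which gives
\begin{equation}
G'(t)=\frac1{2\pi\sqrt{1-t^2}}\int_0^{2\pi}k\big(\sqrt{1-t^2}\cos\phi\big)\cos\phi\,d\phi
=\sum_{n\ge0}\binom{2n}{n}\frac{\gamma^{2n+1}(1-t^2)^n}{4^n}=\frac1{\sqrt{t^2+\tau^2}} .
\end{equation}
Hence $G(t)=\arsinh(t/\tau)$. In particular, $\Lambda\equiv\int db\,|k(v\cdot b)|=G(1)$ lies
between $1$ and $\ln(3/\tau)$. It bounds the norm of $K$ on both $L^2$ and $L^\infty$. The weight
\begin{equation}\label{weight}
w\equiv4e^{G(t)-\Lambda}=4\,\frac{t+\sqrt{t^2+\tau^2}}{1+\sqrt{1+\tau^2}}
\qquad\text{satisfies}\qquad 4t_+\le w\le4t_++2\tau .
\end{equation}
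For a response function $S$, define
\begin{equation}
{\cal E}(p,q)=\int dv\,db\,p(v)q(b)\big[\,|k(v\cdot b)|-k(v\cdot b)S(b)\big].
\end{equation}
The bracket is nonnegative. By (a) and an integration by parts, every exact protocol obeys
\begin{equation}\label{budget}
\E\,{\cal E}(p,q)=\int_0^1k(c)(1-c)\,dc=\int_0^1c\artanh(\gamma c)\,dc\le\tfrac12 .
\end{equation}

We use the rearrangement inequality of Baernstein and Taylor~\cite{baernstein}. For a bounded
function $f$ on the sphere, let $f^*$ be the nondecreasing function of $t$ that has the same
distribution as $f$. If $k_0$ is bounded and nondecreasing, then
$\int dv\,db\,f(v)g(b)k_0(v\cdot b)$ does not decrease when bounded functions $f$ and $g$ are
replaced by $f^*$ and $g^*$.

\medskip
\noindent\textbf{Lemma 1.} {\it Let $0\le u\le8$ be a function on the sphere, not necessarily
normalized, and let $S$ be odd with $|S|\le1$. Put
\begin{equation}
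\Delta=\int\Big(u\ln\frac u4-u\Big)+{\cal E}(u,1)+1+3\tau .
\end{equation}
Then $\Delta\ge0$, and there is an axis $x$ such that
$\|u-4t_+\|^2+\|u(1-S)\|^2\le C_0\Delta$. The constant $C_0$ is absolute; in particular, it does
not depend on $\tau$.}

\medskip
\noindent\textit{Proof.} Take $x$ along $\int dv\,u(v)v$, so that $\langle u,t\rangle\ge0$. Let
$K_0$ be the operator with kernel $k(c)-c$. The function $K_0u$ is odd. Thus
$\langle K_0u,S\rangle\le\langle K_0u,S'\rangle$ for some odd $S'$ with values $\pm1$, and the
rearrangement of $S'$ is $\sgn t$. It follows that
\begin{equation}
\langle u,KS\rangle=\langle u,K_0S\rangle+\langle u,t\rangle\langle S,t\rangle
\le\langle u^*,G\rangle-\tfrac12\langle u^*,t\rangle+\langle u,t\rangle\langle S,t\rangle .
\end{equation}
Put $\zeta=\frac12-\langle S,t\rangle$, which lies in $[0,1]$. Since
${\cal E}(u,1)=\Lambda\int u-\langle u,KS\rangle$ and $\int w\le1+2\tau$, we obtain
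\begin{equation}
\Delta\ge\int\Big(u^*\ln\frac{u^*}{w}-u^*+w\Big)+\tfrac12\langle u^*-u,t\rangle
+\zeta\langle u,t\rangle+\tau .
\end{equation}
All four terms are nonnegative, so each is at most $\Delta$.

The first term is at least $\|\sqrt{u^*}-\sqrt w\|^2$. By Eq.~(\ref{weight}),
$(\sqrt w-\sqrt{4t_+})^2\le2\tau\le2\Delta$. Hence $\|\sqrt{u^*}-\sqrt{4t_+}\|^2\le6\Delta$.
This gives $\int_{t<0}u^*\le6\Delta$ and, as $u^*\le8$, also $\|u^*-4t_+\|^2\le144\Delta$. Let
$f=u-4t_+$. Because $\|u\|=\|u^*\|$,
\begin{equation}
\|f\|^2=\|u^*-4t_+\|^2+8\langle u^*-u,t_+\rangle
\le144\Delta+8\langle u^*-u,t\rangle+8\int_{t<0}u^*\le208\Delta .
\end{equation}
Next, $\langle u,t\rangle\ge\frac23-\|f\|$, so
$\frac23\zeta\le\Delta+\zeta\|f\|\le\Delta+\frac13\zeta+\|f\|^2$. Thus $\zeta=O(\Delta)$.
Finally, $\|4t_+(1-S)\|^2\le8\int4t_+(1-S)=16\zeta$, and therefore
$\|u(1-S)\|\le2\|f\|+4\sqrt\zeta$. $\square$

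\medskip
For an exact protocol, we set
\begin{equation}
u=\min(p,8),\qquad \omega=\int(p-8)_+,\qquad g=q-1,\qquad \nu(q)=(\sqrt q-1)^2 .
\end{equation}
Since $\nu(q)\le q\ln q-q+1$, fact (d) gives $\E\int\nu(q)\le r$. Pointwise, we also have
\begin{equation}\label{gnu}
|q-1|\le2\sqrt{\nu(q)}+\nu(q).
\end{equation}
The next proof uses a function that is convex in each variable separately. This method comes
from the theory of bi-martingales~\cite{aumann} and from interactive source coding~\cite{ma}.

\medskip
\noindent\textbf{Lemma 2.} {\it Let $\sigma$ be a probability measure on pairs $(v,b)$ whose two
marginals are uniform. For $0<\epsilon\le1$,}
\begin{equation}
\Big|\,\E\int d\sigma\,u(v)g(b)\Big|\le\epsilon\,\E\omega+16r/\epsilon .
\end{equation}

\noindent\textit{Proof.} For numbers $p,q\ge0$, define
\begin{equation}
\Psi_\pm(p,q)=\pm\min(p,8)(q-1)+\epsilon\,(p-8)_++\frac2\epsilon\,(8-p)_+\,\nu(q).
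\end{equation}
This function is convex in $q$. In $p$ it is continuous and piecewise linear, with slope
$\pm(q-1)-2\nu(q)/\epsilon$ below $8$ and slope $\epsilon$ above $8$. Equation~(\ref{gnu}) gives
$|q-1|\le\epsilon+2\nu(q)/\epsilon$, so it is convex in $p$ as well.

Let $X_j=\int d\sigma\,\Psi_\pm(p_j(v),q_j(b))$. Null sets of $v$ or of $b$ do not affect $X_j$,
because the marginals of $\sigma$ are uniform. By (c) and Jensen's inequality, $\E X_j$ is
nondecreasing, and $X_0=0$. Moreover, $|\Psi_\pm|\le{\rm const}\cdot(1+p+q)$, so the $X_j$ are
uniformly bounded. They are constant after the protocol ends. By bounded convergence,
\begin{equation}
0\le\E\int d\sigma\,\Psi_\pm(p(v),q(b))
\le\pm\,\E\int d\sigma\,u(v)g(b)+\epsilon\,\E\omega+16r/\epsilon .\qquad\square
\end{equation}

We now combine the lemmas. For each transcript, take $\Delta$, $x$ and $f=u-4t_+$ from Lemma 1.
The function $z\ln(z/4)-z$ has slope at least $\ln2$ for $z\ge8$. Hence
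\begin{equation}\label{Dp}
D(p)\ge\ln4+\Delta+\omega\ln2-{\cal E}(u,1)-3\tau .
\end{equation}
It remains to bound the mean of
\begin{equation}\label{split}
{\cal E}(u,1)={\cal E}(u,q)-\int dv\,db\,|k(v\cdot b)|\,u(v)g(b)+\langle Ku,gS\rangle .
\end{equation}
The key point is that the odd part of the Kochen-Specker density is an eigenfunction of $K$.
Namely, $K(4t_+)=K(2t)=2k_1t$, with $k_1=\int_0^1ck(c)\,dc\in[0,\Lambda]$. As $gS$ is odd,
$\langle2t,gS\rangle=\langle4t_+,gS\rangle=\langle u-f,gS\rangle$. Therefore
\begin{equation}\label{W}
\langle Ku,gS\rangle=k_1\langle u,g\rangle+\Lambda\langle W,g\rangle,\qquad
\Lambda W\equiv(Kf-k_1f)\,S-k_1u\,(1-S).
\end{equation}
We have $|W|\le32$, and Lemma 1 gives $\|W\|^2\le C_1\Delta$ with an absolute constant $C_1$.
By Eq.~(\ref{gnu}), $|Wg|\le\epsilon W^2+33\nu(q)/\epsilon$ for $0<\epsilon\le1$. Thus
\begin{equation}
\E\langle W,g\rangle\le C_1\epsilon\,\E\Delta+33r/\epsilon .
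\end{equation}

The first term on the right of Eq.~(\ref{split}) has mean at most $1/2$, by $u\le p$ and
Eq.~(\ref{budget}). We apply Lemma 2 to the second term with
$d\sigma=|k(v\cdot b)|\,dv\,db/\Lambda$. We apply it again to $\langle u,g\rangle$ in
Eq.~(\ref{W}), with $\sigma$ uniform on the diagonal $b=v$. This yields
\begin{equation}
\E\,{\cal E}(u,1)\le\tfrac12+\Lambda\big(2\epsilon\,\E\omega+C_1\epsilon\,\E\Delta
+65r/\epsilon\big).
\end{equation}
Choose $\epsilon=1/[(C_1+3)\Lambda]$ and insert this bound in the mean of Eq.~(\ref{Dp}). The
bounded nonnegative quantities $\Delta$ and $\omega$ then have positive coefficients and can be
dropped. By (d), every exact protocol satisfies
\begin{equation}
R\ge\IKS-3\tau-65(C_1+3)\,r\ln^2(3/\tau)\qquad\text{for all }0<\tau\le\tfrac12 .
\end{equation}
For fixed $\tau$ this inequality is linear in the rates, so it holds with $R$ replaced by
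${\cal C}(r)$. Taking $\tau=r$ completes the proof of Theorem 2.

\textit{Conclusion.}---
We have considered the exact parallel simulation of qubits with projective measurements and
shared randomness. The mutual information of the Kochen-Specker model is the limit of one-way
protocols, but it is not the limit of classical communication. With independent uniform inputs
and both directions counted, the cost lies between $1.103$ and $1.253$ bits per qubit. Near the
one-way point, the curve of optimal rates has infinite slope, with a singularity of order
$r\log^2(1/r)$.

We have not determined ${\cal C}_{tot}$ or the best constants in Theorem 2, and we do not know
whether a third message lowers the total cost. The lower bounds apply also when Bob may perform
generalized measurements, since these include the projective ones. The two protocols cover only
the projective case.

\end{document}
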